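# A short proof of the consistency of local module identification in a dynamical network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gevers, Bazanella and da Silva showed that the modules leaving a node of a stable network, with a delay in every loop, can be identified consistently from a local experiment. The theorem depends on the invertibility of a block of the input-output matrix. This has been derived from a generic rank theorem, from Jacobi's identity, and from the Schur complement. We obtain it instead by reading the network equation at one well-chosen node. Under the usual conditions of open-loop identification, the resulting proof covers every such network. It gives convergence of each impulse response coefficient, and of the frequency response at all but finitely many frequencies. An example shows that this exception cannot be removed.

## 1. Introduction

This paper concerns the estimation of one module $G_{ji}$ of a network $w=Gw+r+v$ when only the local topology is known. Gevers et al. (2018) proposed to excite node $i$ and the set $N$ of its out-neighbours, to measure the nodes in $N$, and to estimate the corresponding blocks of $T=(I-G)^{-1}$ in open loop. Their main result, Theorem 5.1, says that $\hat T_{NN}^{-1}\hat T_{Ni}$ is a consistent estimate of the modules leaving $i$. The network is assumed to be stable, with proper modules and a delay in every loop.

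A proof has to answer three questions:

- why can $T_{NN}$ and $T_{Ni}$ be estimated?
- why do the desired modules solve $T_{NN}G_{Ni}=T_{Ni}$?
- why is $T_{NN}$ invertible?

The first answer is classical and the second takes one line. For the third, Gevers et al. (2018) cite the theory of vertex-disjoint paths of Hendrickx et al. (2019). That theory determines generic ranks, so the citation covers almost all networks with a given graph. Van Waarde et al. (2018, 2020) removed the genericity, assuming that all principal minors of $I-G(\infty)$ are nonzero. Their two arguments are the simplest that we have found in the literature. One uses Jacobi's identity for the minors of an adjugate, and the other uses block inversion.

Our answer to the third question is the following observation. Apply an impulse to some nodes, and consider the nodes that respond at that same instant. Since every loop has a delay, one of them receives no instantaneous input from the others, so it must itself have been excited. Hence an excitation confined to $N$ is always visible in $N$. This argument uses no minors, no partitioned inverse and no reordering of the nodes. The method and the theorem are those of Gevers et al.; our contribution is the simpler proof.

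Section 2 fixes the setting, and Section 3 recalls the open-loop step and the existing arguments. Section 4 uses a four-node network to show what a proof must use and what it can deliver. Section 5 proves the theorem and its dual. Section 6 adapts the argument to the 20-node case study of Gevers et al. (2018), which turns out to contain loops without delay.

## 2. Problem statement

The network has $L$ nodes and obeys
$$
w(t)=G(q)w(t)+r(t)+v(t), \tag{1}
$$
where $q^{-1}$ is the delay operator, $G$ has zero diagonal, $r$ is the known excitation and $v$ is noise. Symbols without a hat denote true quantities. There is an edge from $l$ to $k$ when $G_{kl}\ne0$. The sets of out-neighbours of $i$ and of in-neighbours of $j$ are
$$
N_i^+=\{k:G_{ki}\neq0\},\qquad N_j^-=\{l:G_{jl}\ne0\}.
$$

**Assumption 1.**

1. The entries of $G$ are proper real rational functions.
2. Every loop has a delay, that is, at least one of its edges has $G_{kl}(\infty)=0$.
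3. The noise $v$ is stationary with zero mean.
4. The excitation $r$ is quasi-stationary and uncorrelated with $v$.
5. The network is internally stable, so that $T=(I-G)^{-1}$ is proper and stable.

These are the hypotheses of Gevers et al. (2018), except that we do not need the noises at different nodes to be independent.

Let $\Omega=\{|z|\ge1\}\cup\{\infty\}$, a compact subset of the Riemann sphere. Estimates are proper rational matrices computed from $n$ data. An estimate is *consistent on* $K\subseteq\Omega$ if, with probability one, it converges to the true value uniformly on $K$ as $n\to\infty$.

## 3. Background: the open-loop step and the existing arguments

By (1), $w=Tr+Tv$. Let $u$ collect the signals $r_k$ at the excited nodes, the other $r_k$ being zero, and let $m$ collect the measured node signals. Then
$$
m=P^0u+Fv, \tag{2}
$$
where $P^0$ and $F$ are submatrices of $T$. This is an open-loop problem.

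Gevers et al. leave the usual conditions for such a problem implicit; we spell them out. Signals are taken to be zero for $t\le0$. Write $\|f\|_n^2=\frac1n\sum_{t=1}^n|f(t)|^2$, and write $\|P\|_1=\sum_s\|P_s\|$ for $P=\sum_{s\ge0}P_sq^{-s}$, with the operator norm on each $P_s$.

- *Ergodicity.* With probability one, $\|u\|_n$ and $\|v\|_n$ are bounded, and $\frac1n\sum_{t=1}^n u(t-a)v(t-b)^T\to0$ for all $a,b\ge0$. This is the sample-path form of items 3 and 4, which are understood in this sense throughout.
- *Full-order models.* The model set $\mathcal M$ consists of proper stable rational matrices, is compact for $\|\cdot\|_1$, and contains $P^0$.
- *Sufficiently rich signals.* With probability one, $\liminf_n\|(P-P^0)u\|_n>0$ for all $P\in\mathcal M$ other than $P^0$.

The following result is classical (Ljung, 1999, Chapter 8). Every proof of the main theorem takes it for granted, and we prove it in Appendix A only for completeness.

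**Theorem 3.1.** *Under these three conditions, any minimizer $\hat P$ of $\|m-Pu\|_n$ over $P\in\mathcal M$ is a consistent estimate of $P^0$ on $\Omega$.*

We call $\hat P$ the output-error estimate.

The step that is specific to networks is the invertibility of $T_{NN}$. Under Assumption 1, the route through the literature is as follows.

1. Reorder the nodes so that $G(\infty)$ is triangular (see Weerts et al., 2018, Section 4).
2. Deduce that the principal minors of $I-G(\infty)$ are nonzero, and hence that $I-G_{RR}$ is invertible, where $R$ is the complement of $N$.
3. Transfer this to $T_{NN}$, either by Jacobi's identity $\det T_{NN}=\det(I-G_{RR})/\det(I-G)$ (van Waarde et al., 2018, Lemma 7), or by the Schur complement formula (van Waarde et al., 2020, Lemmas 2 and 3)
$$
T_{NN}=\big[I-G_{NN}-G_{NR}(I-G_{RR})^{-1}G_{RN}\big]^{-1}.
$$

The ordering in the first stage is built by repeatedly choosing a node with no incoming delay-free edge. In Section 5 we make such a choice once, and this replaces all three stages.

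## 4. A motivating example

Consider four nodes whose only edges are
$$
G_{21}=G_{32}=G_{43}=1,\qquad G_{23}=\alpha,\qquad G_{34}=\beta .
$$
The desired module is $G_{21}$, and $N_1^+=\{2\}$. One finds $\det(I-G)=1-\alpha-\beta$ and
$$
T_{22}=\frac{1-\beta}{1-\alpha-\beta},\qquad T_{21}=T_{22}G_{21}.
$$

First take $\alpha=\beta=1$. Then $T$ is a constant matrix, hence proper and stable, but $T_{22}=T_{21}=0$ and the method fails. The graph and stability therefore do not suffice. A proof that covers every network has to use the delays.

Next take $\beta=-\alpha=q^{-1}$. Every loop now has a delay, $T$ is a polynomial in $q^{-1}$, and $T_{21}=T_{22}=1-q^{-1}$. Let $r_1,r_2,v_2$ be independent Gaussian white noises, all other external signals being zero. Fit models $b_0+b_1q^{-1}$ to $T_{21}$ and $T_{22}$ by least squares, and call the errors $\Delta_1$ and $\Delta_2$. Since both true functions vanish at $z=1$,
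$$
\hat G_{21}(1)=\Delta_1(1)/\Delta_2(1).
$$
The errors are obtained by regressing $T_{22}v_2$ on the inputs. Replacing $r_1$ by $-r_1$ preserves the joint law of $(r_1,r_2,v_2)$, changes the sign of $\Delta_1$, and leaves $\Delta_2$ unchanged. Thus $\hat G_{21}(1)$ is positive with probability at most $1/2$, and it does not converge to $G_{21}(1)=1$. Any correct reading of the theorem must therefore allow exceptional frequencies.

## 5. The new proof

**Notation.**

- $T_{AB}$ and $G_{AB}$ are the submatrices with rows in $A$ and columns in $B$, and $x_A$ is the subvector of $x$ indexed by $A$.
- $D=G(\infty)$. The edge from $l$ to $k$ is *delay-free* if $D_{kl}\ne0$.

**Theorem 5.1** (Gevers et al., 2018). *Let Assumption 1 hold and let $N=N_i^+$. Suppose that, in the setting of Section 3,*

- *node $i$ and the nodes in $N$ are excited with sufficiently rich signals;*
- *the nodes in $N$ are measured.*

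*With full-order models, the output-error estimates $\hat T_{NN}$ and $\hat T_{Ni}$ are consistent on $\Omega$. The matrix $T_{NN}$ has a proper rational inverse; let $Z$ be the finite set of poles of that inverse. For these estimates, or any others that are consistent on $\Omega$,*
$$
\hat G_{Ni}=\hat T_{NN}^{-1}\,\hat T_{Ni} \tag{3}
$$
*is a consistent estimate of $G_{Ni}$ on every compact subset of $\Omega\setminus Z$.*

**Proof.** The first assertion is Theorem 3.1.

*The equation.* Take rows $N$ and column $i$ of $T=I+TG$. Since $i\notin N$ and column $i$ of $G$ vanishes outside $N$,
$$
T_{Ni}=T_{NN}G_{Ni}. \tag{4}
$$

*Invertibility.* Let $x\in\mathbb R^L$ be nonzero and vanish outside $N$, and put $y=T(\infty)x$. Then $y=x+Dy$, so $y\neq0$. Among the nodes where $y$ is nonzero, choose a node $k$ that receives no delay-free edge from any of them. Such a node exists, since otherwise following these edges backwards would close a loop without delay. Then $(Dy)_k=0$, so
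$$
x_k=y_k\ne0 .
$$
Hence $k\in N$, and $T_{NN}(\infty)x_N=y_N\neq0$. Thus $T_{NN}(\infty)$ is invertible, and so $T_{NN}$ has a proper rational inverse.

*The limit.* On a compact subset of $\Omega\setminus Z$, both $T_{NN}^{-1}$ and $T_{Ni}$ are bounded. By continuity of matrix inversion, with probability one (3) is defined there for all large $n$ and converges uniformly to $T_{NN}^{-1}T_{Ni}$. By (4), this limit is $G_{Ni}$. ∎

Since $Z$ is finite, the estimated frequency response converges at all but finitely many frequencies. Since $\infty\notin Z$, the convergence is uniform on $\{|z|\ge\rho\}\cup\{\infty\}$ for large $\rho$. By Cauchy's formula, every impulse response coefficient then converges as well. The second example of Section 4 has $Z=\{1\}$ and shows that $Z$ cannot be dropped from the statement.

The invertibility argument holds for any set of nodes $N$, so it also yields the dual result.

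**Theorem 5.2** (Gevers et al., 2018). *Let Assumption 1 hold and let $N=N_j^-$. Suppose that, in the setting of Section 3,*

- *the nodes in $N$ are excited with sufficiently rich signals;*
- *node $j$ and the nodes in $N$ are measured.*

*With full-order models, the output-error estimates $\hat T_{NN}$ and $\hat T_{jN}$ are consistent on $\Omega$. Moreover, $\hat T_{jN}\hat T_{NN}^{-1}$ is a consistent estimate of $G_{jN}$ on every compact subset of $\Omega$ that avoids the poles of the proper rational matrix $T_{NN}^{-1}$.*

**Proof.** Row $j$ and columns $N$ of $T=I+GT$ give $T_{jN}=G_{jN}T_{NN}$. Use this in place of (4). ∎

**Comment.** The delays served only to establish the following property:

> (S) For every $y\ne0$, the vectors $y$ and $x=(I-D)y$ are both nonzero at some common node.

This property is symmetric in the input $x$ and the output $y$, which is why no formula for the inverse is needed. It is the unsigned analogue of the criterion of Fiedler and Pták (1962) for positive principal minors, although we do not use their theorem.

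Property (S) also holds under the weaker hypothesis of van Waarde et al. that all principal minors of $I-D$ are nonzero. Indeed, if $A$ is the support of $y$, then $x_A=(I-D)_{AA}\,y_A\neq0$. The proof therefore covers their setting too.

## 6. The 20-node case study revisited

The network in the appendix of Gevers et al. (2018) does not satisfy item 2 of Assumption 1. For instance, $D_{56}$ and $D_{65}$ are both nonzero. Property (S) nevertheless holds, with the node $k$ chosen as in the classical argument for diagonally dominant matrices.

Put $p_9=2$ and $p_l=1$ for $l\ne9$, and let $s_k=\sum_l|D_{kl}|\,p_l/p_k$. The published coefficients give $s_k=0$ for $k=1$ and for $k\ge11$. The other values, rounded upwards, are:

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $s_k$ | 0.993 | 0.545 | 0.419 | 0.466 | 0.090 | 0.561 | 0.747 | 0.517 | 0.407 |

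Given $y\ne0$, choose $k$ to maximize $|y_k|/p_k$. Then $|(Dy)_k|\le s_k|y_k|<|y_k|$, so $y_k$ and $x_k=y_k-(Dy)_k$ are both nonzero. This proves (S).

The conclusions of Theorems 5.1 and 5.2 therefore hold for this network under the remaining hypotheses. These include internal stability, which we have not rechecked.

## 7. Conclusions

In a stable network with proper modules and a delay in every loop, the first response to an excitation always includes an excited node. This fact gives the invertibility of $T_{NN}$, and the theorem of Gevers et al. (2018) then follows from $T=I+TG$ and standard open-loop consistency. The proof needs no genericity assumption and applies equally to the dual theorem.

## Appendix A. Proof of Theorem 3.1

This is the usual compactness argument for least squares. Fix a realization for which the ergodicity and richness conditions hold. Put $\eta=Fv$, and let $\langle\cdot,\cdot\rangle_n$ be the inner product associated with $\|\cdot\|_n$.

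A delay does not increase $\|\cdot\|_n$, so the triangle inequality gives
$$
\|Pf\|_n\le\|P\|_1\|f\|_n. \tag{A.1}
$$

For every $\Delta$ with $\|\Delta\|_1<\infty$ we have
$$
\langle\Delta u,\eta\rangle_n\to0. \tag{A.2}
$$
If $\Delta$ and $F$ have finite impulse responses, the left side is a fixed linear combination of sample correlations of $u$ and $v$, and these tend to zero. In general $\|F\|_1<\infty$ by stability. By (A.1) and the Cauchy–Schwarz inequality, truncating $\Delta$ and $F$ far enough changes the left side by an arbitrarily small amount, uniformly in $n$. This proves (A.2). A nonzero initial state would add to $\eta$ a transient whose norm $\|\cdot\|_n$ tends to zero, which does not affect the argument.

Let $\Delta_n=P^0-\hat P$ be the error after $n$ data. Since $P^0\in\mathcal M$, minimality gives $\|\Delta_nu+\eta\|_n\le\|\eta\|_n$, that is,
$$
\|\Delta_nu\|_n^2\le-2\langle\Delta_nu,\eta\rangle_n .
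$$
Suppose that $\Delta_n\to\Delta$ in $\|\cdot\|_1$ along a subsequence, so that $P^0-\Delta\in\mathcal M$. By (A.1), replacing $\Delta_n$ by $\Delta$ changes both sides by $o(1)$ along that subsequence. Then (A.2) gives $\liminf_n\|\Delta u\|_n=0$, and richness forces $\Delta=0$.

Since $\mathcal M$ is compact, it follows that $\|\Delta_n\|_1\to0$. Finally, $\sup_{z\in\Omega}\|\Delta_n(z)\|\le\|\Delta_n\|_1$. ∎
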